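\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cert}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\Init}{\mathsf{Init}}
\newcommand{\Pre}{\mathsf{Pre}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\round}{\mathsf{round}}
\newcommand{\loss}{\mathsf{loss}}
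\newcommand{\gap}{\mathsf{gap}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1}}

\title{Polyhedral Certificates for Omega-regular Distributional Control\\ of Robust MDPs: Completeness under a Positive Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributional omega-regular specification constrains the sequence of state distributions generated by a Markov decision process (MDP). Akshay, Neysari and \v{Z}ikeli\'{c} gave a sound and complete proof rule for such specifications under distributionally memoryless strategies. The certificates supplied by their completeness theorem need not have a finite description, and their algorithm is guaranteed to succeed only when some memoryless strategy has an affine certificate.

We prove that finite certificates are complete for every specification that can be enforced with a positive margin. This holds for MDPs and, more generally, for robust MDPs, in which an adversary repeatedly picks transition probabilities from a rational polytope for each state-action pair. The controller observes the current distribution, and no ergodicity or contraction is assumed. If any strategy achieves margin $\eta\in(0,1]$ in a model with $n$ states, then the specification is enforced by a piecewise affine strategy whose only memory is a deterministic parity automaton for the specification. Its certificate has $O(\eta^{-(n-1)})$ polytopes per automaton state, where the constant depends on the model and the exponent is optimal. For semialgebraic propositions and initial sets, we obtain a terminating algorithm that either returns a certified strategy or correctly reports that margin $\eta$ is unachievable. The main step is to construct a finite game that tracks the game on distributions forever, for both players, to any prescribed precision.
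\end{abstract}

\section{Introduction}\label{sec:intro}

A Markov decision process (MDP) can describe one agent or a whole population of them. For a population, such as a robot swarm or the molecules of a drug, the object of interest is the fraction of agents in each state. The MDP then acts as a \emph{transformer of distributions}~\cite{KVAK10}, and a specification says which infinite sequences of distributions are acceptable. For example, one may ask that a corridor never holds more than half of the swarm, while most of the swarm gathers at a target infinitely often.

Model checking $\omega$-regular properties under this semantics is undecidable~\cite{KVAK10}, so recent methods search for \emph{certificates}~\cite{ACMZ23,ACMZ24,ANZ25}. Akshay, Neysari and \v{Z}ikeli\'{c}~\cite{ANZ25} showed that a distributionally memoryless strategy satisfies an $\omega$-regular specification exactly when it has a certificate, consisting of an invariant and a ranking function. In that theorem the invariant is an arbitrary set and the ranking function is an arbitrary function. Their algorithm, in contrast, searches for affine certificates, and is complete relative to the existence of an affine certificate and a memoryless strategy. It is left open which solvable instances have a certificate that can be written down and found.

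In this paper we show that a positive margin is enough. A strategy has \emph{margin} $\eta$ if it satisfies the specification even when, at every step, the atomic propositions are evaluated at an adversarially chosen distribution within distance $\eta$ of the true one. Our main result, Theorem~\ref{thm:main}, goes beyond the completeness theorem of~\cite{ANZ25} in three ways.
\begin{enumerate}
\item {\bf Finite certificates.} Under a positive margin, the invariant can be taken to be a finite union of rational polytopes, the ranking function piecewise constant, and the strategy piecewise affine. For a fixed model, the number of polytopes has the optimal order in $1/\eta$.
\item {\bf Arbitrary strategies.} The strategy assumed to achieve the margin may use unbounded memory. The strategy we produce remembers only the state of a deterministic parity automaton.
\item {\bf Adversarial uncertainty.} The theorem holds for polytopic robust MDPs. These include interval MDPs and turn-based stochastic games. The controller observes the current distribution, as it does in~\cite{ANZ25}.
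\end{enumerate}
For semialgebraic inputs, it follows that distributional $\omega$-regular control against an adversary is decidable up to any positive margin (Theorem~\ref{thm:algo}).

The obstacle is that rounding distributions to a grid makes an error at every step. These errors need not decay, and an adversary may prevent the mixing that would remove them. We overcome this with a geometric result, Theorem~\ref{thm:polytope}: there is a polytope of discrepancies \emph{all of whose small translates} are invariant under suitable play. Rounding errors that cancel over time then only move this polytope back and forth.

Our results have two limitations. The constant that depends on the model is computable but enormous, so we do not match the PSPACE bound that~\cite{ANZ25} obtain for a fixed template. Also, their algorithm can solve some instances that have no positive margin, and on those ours has no guarantee.

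\para{Related work.} The closest work is~\cite{ANZ25}, which builds on certificates for distributional safety and reach-avoidance~\cite{ACMZ23,ACMZ24}. We take from it the idea of certifying the product of distributions and automaton states. Approximate verification of distributional properties was developed for Markov chains in~\cite{AAGT15}, and model checking for MDPs with a unique compact invariant set of distributions in~\cite{CKVAK11}. Doyen~\cite{Doyen22} solves qualitative synchronizing objectives in stochastic games, where players see the path of one process rather than the distribution. Entropy objectives have recently been studied for MDPs~\cite{AGNS26} and for stochastic games~\cite{KLRT26}; we return to the former in Corollary~\ref{cor:value}. Work on $\omega$-regular robust MDPs such as~\cite{ACGKMS26} concerns probabilities of sets of paths, which is a different semantics.

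Our finite game is an approximate alternating bisimulation. Pola and Tabuada~\cite{PT09} construct such abstractions under incremental stability, which already fails for a chain with two absorbing states. Liu~\cite{Liu17} proves completeness of abstractions without stability, but for controllers that tolerate additional disturbances of the dynamics. That hypothesis fails for very simple instances with a large margin (Remark~\ref{rem:margin}).

Several of our tools are classical. The ranks are parity progress measures~\cite{EJ91,Jur00,Wal02}. Carrying rounding errors forward is the idea behind chairman assignment~\cite{Tij80}, error diffusion~\cite{AKMPST05} and rotor walks~\cite{HP10}, and invariant convex regions are used in~\cite{AKMPST05} to bound such errors. We also use the uniform bound on periods of non-expansive maps~\cite{Sine90,LS05}, and an error bound in the style of Hoffman~\cite{Hof52}. To our knowledge, Theorem~\ref{thm:polytope} and the resulting abstraction of two-player distributional games are new.

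\section{Preliminaries}\label{sec:prelims}

We write $\Delta(X)$ for the probability distributions on a finite set $X$, and $B_r$ for the closed $\ell_1$-ball of radius $r$ around $0$ in the space at hand. The \emph{support function} of a polyhedron $Z$ is $h_Z(w)=\sup_{z\in Z}\ip{w}{z}$, with $h_\emptyset=-\infty$. A \emph{polytope} is a bounded polyhedron. Sums of sets are Minkowski sums.

\para{Robust MDPs.} A \emph{robust MDP (RMDP)} is a tuple $\M=(S,\Act,U)$. Here $S$ is a finite set of states, $\Act(s)$ is a finite non-empty set of actions for each $s\in S$, and $U(s,a)\subseteq\Delta(S)$ is a finite non-empty set of rational distributions for each $a\in\Act(s)$. At every step the environment picks the successor distribution of $(s,a)$ from the convex hull of $U(s,a)$. An MDP is an RMDP in which all sets $U(s,a)$ are singletons.

\para{RMDPs as distribution transformers.} We divide a step into three stages, using the \emph{layers}
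\[
V_0=S,\qquad V_1=\{(s,a)\mid a\in\Act(s)\},\qquad V_2=\{(s,a,p)\mid (s,a)\in V_1,\ p\in U(s,a)\}.
\]
Layer indices, and all congruences $\equiv$, are taken modulo $3$. We put $n=|S|$ and $m=|V_2|$, so that every layer has at most $m$ elements. The \emph{children} of $s$ are the pairs $(s,a)$, and the children of $(s,a)$ are the triples $(s,a,p)$. For $k\not\equiv2$, a \emph{split} of $x\in\R_{\ge0}^{V_k}$ is a vector $x'\in\R_{\ge0}^{V_{k+1}}$ whose entries on the children of each $v$ sum to $x(v)$. The linear map $P:\R^{V_2}\to\R^{V_0}$ is given by $Pg=\sum_{(s,a,p)}g(s,a,p)\,p$.

From a distribution $\mu_t$, the controller picks a split $f_t$ of $\mu_t$, the environment picks a split $g_t$ of $f_t$, and $\mu_{t+1}=Pg_t$. For an MDP this yields exactly the sequences of distributions generated by history-dependent randomized strategies. Indeed, such a strategy gives the splits $f_t(s,a)=\Pr[s_t=s,a_t=a]$. Conversely, given splits are realized by playing $a$ in $s$ at time $t$ with probability $f_t(s,a)/\mu_t(s)$.

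\para{Parity automata and ranks.} A \emph{deterministic parity automaton (DPA)} is a tuple $\A=(Q,\Sigma,\delta,q_0,\Omega)$, with $\delta:Q\times\Sigma\to Q$ and priorities $\Omega:Q\to\{0,\dots,2d\}$. It accepts a word if the least priority visited infinitely often is even. Every non-deterministic B\"uchi automaton can be converted into a DPA~\cite{Pit07}.

A \emph{rank} is a tuple $\rho=(\rho_1,\rho_3,\dots,\rho_{2d-1})$ of ordinals, and ranks are ordered lexicographically. We write $\rho'\lhd_i\rho$ if, after deleting all components of index greater than $i$, we have $\rho'\le\rho$, with strict inequality when $i$ is odd. Note that
\begin{equation}\label{eq:trans}
\rho''\le\rho'\ \text{ and }\ \rho'\lhd_i\rho\quad\Longrightarrow\quad\rho''\lhd_i\rho .
\end{equation}

\para{Two known results.} A \emph{round game} is a parity game, on an arena of any cardinality and without dead ends, in which each round consists of a move of the environment, a move of the controller, and a second move of the environment. A priority $\Omega(v)\le 2d$ is attached to each position $v$ at which a round begins.

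\begin{fact}[\cite{EJ91,Wal02,Jur00}]\label{fact:parity}
Round games are determined. Let $W$ be the set of positions that begin a round and are won by the controller. There is an assignment $\rho$ of ranks to $W$ with the following property: from $v\in W$, every first move has an answer after which every last move leads to some $v'\in W$ with $\rho(v')\lhd_{\Omega(v)}\rho(v)$. In a finite game the ranks can be taken in $\N^d$, and for fixed $d$ both $W$ and $\rho$ are computable in polynomial time.
\end{fact}

This is the usual theorem on progress measures, applied with priority $2d$ at the inner positions of a round and combined with~\eqref{eq:trans}.

\begin{fact}[\cite{LS05}]\label{fact:period}
If $F:\R^l\to\R^l$ is non-expansive in the maximum norm, then every periodic point of $F$ has minimal period at most $3^l$.
\end{fact}

\section{Problem Statement}\label{sec:problem}

Fix an RMDP $\M$ and a set $\Init\subseteq\Delta(S)$ of initial distributions.

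\para{Specifications and margins.} Let $\AP$ be a finite set of predicates on $\Delta(S)$. The \emph{letter} of a distribution is the set of predicates it satisfies. A \emph{distributional $\omega$-regular specification} $\varphi$ is given by a DPA $\A$ over $\Sigma=2^{\AP}$. For $\varepsilon\ge0$, let $\Lambda_\varepsilon(\mu)$ be the set of letters of all $\nu\in\Delta(S)$ with $\|\nu-\mu\|_1\le\varepsilon$.

In a \emph{play with margin $\varepsilon$}, step $t$ begins with the environment announcing a letter $\sigma_t\in\Lambda_\varepsilon(\mu_t)$. The players then pick $f_t$ and $g_t$ as above. A \emph{strategy} is any function that chooses $f_t$ from everything that has happened so far. It \emph{$\varepsilon$-realizes} $\varphi$ if $\A$ accepts $\sigma_0\sigma_1\cdots$ in each of its plays with margin $\varepsilon$ that starts in $\Init$. If such a strategy exists, $\varphi$ is \emph{$\varepsilon$-realizable}. The case $\varepsilon=0$ is ordinary satisfaction against every environment.

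\para{Product-memoryless strategies.} A strategy is \emph{product-memoryless} if it has the form $f_t=\pi(q_t,\sigma_t,\mu_t)$, where $q_t$ is the state of $\A$ after reading $\sigma_0\cdots\sigma_{t-1}$. The distributionally memoryless strategies of~\cite{ANZ25} are those that depend on $\mu_t$ alone. We call $\pi$ \emph{piecewise affine} if each map $\pi(q,\sigma,\cdot)$ is rational affine on each cell of a finite partition of $\Delta(S)$ defined by rational linear inequalities. On a cell, the probability $f(s,a)/\mu(s)$ of an action is a quotient of affine functions of $\mu$, which is the strategy template of~\cite{ANZ25}.

\para{Problem statement.} Given $\M$, $\Init$, $\varphi$ and $\eta>0$, either compute a strategy that $0$-realizes $\varphi$, together with a finite certificate, or establish that $\varphi$ is not $\eta$-realizable.

\begin{example}\label{ex:running}
Let $S=\{s_0,s_1,s_2\}$, with all mass initially in $s_0$. For $i\in\{1,2\}$, action $a_i$ leads from $s_0$ to $s_i$ with an uncertain probability in $[0.8,1]$, and otherwise to $s_{3-i}$. The states $s_1$ and $s_2$ lead back to $s_0$. Consider
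\[
\varphi=\mathbf{G}\,\mathbf{F}\,(\mu(s_1)\ge0.6)\ \wedge\ \mathbf{G}\,\mathbf{F}\,(\mu(s_2)\ge0.6).
\]
Alternating between $a_1$ and $a_2$ achieves margin $0.4$. A distributionally memoryless strategy, however, uses the same split at every return to $s_0$. If the environment always picks probability $1$, such a strategy violates one of the conjuncts. So these strategies are insufficient even for MDPs and positive margins.
\end{example}

\begin{remark}[Margins versus disturbances]\label{rem:margin}
A margin perturbs the letters and leaves the dynamics unchanged. Take two absorbing states, with all mass in $s_1$. Then $\mathbf{G}\,(\mu(s_1)\ge1/2)$ holds with margin $1$. Yet a disturbance that may move any fixed positive amount of mass per step violates it. A construction that hands its rounding errors to the environment as disturbances therefore cannot prove our theorem.
\end{remark}

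\section{Certificates for Distributional Specifications in Robust MDPs}\label{sec:cert}

In this section we define certificates and state the main theorem.

\subsection{Product Distributional Game}

\begin{definition}[Product distributional game]
For $\varepsilon\ge0$, the \emph{product game} is the round game whose rounds begin at the positions $(q,\mu)\in Q\times\Delta(S)$, with priority $\Omega(q)$. The environment picks $\sigma\in\Lambda_\varepsilon(\mu)$, the controller picks a split $f$ of $\mu$, and the environment picks a split $g$ of $f$. The next round begins at $(\delta(q,\sigma),Pg)$.
\end{definition}

Since $\A$ is deterministic, $\varphi$ is $\varepsilon$-realizable exactly when the controller wins this game from every position in $\{q_0\}\times\Init$.

\subsection{Distributional Certificates}

\begin{definition}[Certificate]\label{def:cert}
An \emph{$\varepsilon$-certificate} for a product-memoryless strategy $\pi$ is a pair $(\Cert,I)$, where $I\subseteq Q\times\Delta(S)$ and $\Cert$ assigns a rank to each element of $I$, such that:
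\begin{itemize}
\item \emph{Initial condition.} $\{q_0\}\times\Init\subseteq I$.
\item \emph{Ranking condition.} For all $(q,\mu)\in I$, all $\sigma\in\Lambda_\varepsilon(\mu)$ and all splits $g$ of $\pi(q,\sigma,\mu)$,
\[
(\delta(q,\sigma),Pg)\in I\qquad\text{and}\qquad\Cert(\delta(q,\sigma),Pg)\lhd_{\Omega(q)}\Cert(q,\mu).
\]
\end{itemize}
The certificate is \emph{polyhedral} if it is given by finitely many \emph{pieces} $(q,R,\rho)$, where $R\subseteq\Delta(S)$ is a rational polytope and $\rho\in\N^d$. In that case $I$ is the union of the sets $\{q\}\times R$, and $\Cert(q,\mu)$ is the least rank of a piece containing $(q,\mu)$.
\end{definition}

For an MDP, $\varepsilon=0$ and priorities in $\{0,1\}$, these are the conditions of~\cite{ANZ25} for a deterministic B\"uchi automaton, with ordinals in place of non-negative reals. If $\AP$ and $\Init$ are defined by linear inequalities, then the validity of a polyhedral certificate for a piecewise affine strategy is a sentence of linear real arithmetic.

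\begin{theorem}[Soundness, completeness and polyhedral completeness]\label{thm:main}
From an RMDP $\M$ with $n$ states one can compute a constant $C_\M$ such that the following holds for every $\Init$, every specification $\varphi$ given by a DPA with state set $Q$, and every $\varepsilon\ge0$.
\begin{enumerate}
\item A product-memoryless strategy $\varepsilon$-realizes $\varphi$ if and only if it has an $\varepsilon$-certificate.
\item If $\varphi$ is $\varepsilon$-realizable, then some product-memoryless strategy $\varepsilon$-realizes it.
\item If $\varphi$ is $(\varepsilon+\eta)$-realizable with $0<\eta\le1$, then some piecewise affine product-memoryless strategy has a polyhedral $\varepsilon$-certificate with at most $C_\M\,|Q|\,\eta^{-(n-1)}$ pieces, each defined by at most $C_\M$ inequalities.
\end{enumerate}
\end{theorem}

In particular, $\varphi$ is realizable with some positive margin if and only if some piecewise affine strategy has a polyhedral $\varepsilon$-certificate for some $\varepsilon>0$. Items 1 and 2 are routine consequences of Fact~\ref{fact:parity}. Item 3 is our main contribution, and Section~\ref{sec:poly} is devoted to its proof.

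\begin{proof}[Proof of items 1 and 2]
\emph{Soundness.} Given a certificate, every play of $\pi$ from $\Init$ stays in $I$. Suppose that the least priority $i$ visited infinitely often is odd. Then the rank, truncated to the components of index at most $i$, eventually never increases, and it decreases infinitely often. This contradicts well-foundedness.

\emph{Completeness.} Suppose that $\varphi$ is $\varepsilon$-realizable, and apply Fact~\ref{fact:parity} to the product game. The answers it provides form a product-memoryless strategy with certificate $(\rho,W)$, which gives item 2. If a given product-memoryless $\pi$ $\varepsilon$-realizes $\varphi$, apply the same argument after deleting all moves of the controller other than those of $\pi$.
\end{proof}

\begin{remark}[A margin is needed in item 3]
Let $s_1$ move to $s_1$ or $s_3$ with probability $1/2$ each, and let $s_2,s_3$ be absorbing. The specification $\mathbf{F}\,(\mu(s_1)\le\mu(s_2)\vee\mu(s_2)\le0)$ holds from all of $\Init=\Delta(S)$, but the waiting time is unbounded. For the two-state DPA of this specification, the rank must decrease at every waiting step. Finitely many ranks therefore do not suffice.
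\end{remark}

\begin{remark}[The exponent is optimal]
Let all $n$ states be absorbing, let $J\ge1$ be an integer, and let $\Init=\Delta(S)\cap\frac1J\Z^S$. Let $\varphi$ require the distribution to remain within maximum-norm distance $\eta=1/(4J)$ of $\Init$. This specification has affine propositions and a two-state DPA, and it is $\eta$-realizable. By the soundness argument, each piece at $q_0$ lies within the safe set, whose connected components each contain one point of $\Init$. As pieces are convex, at least $|\Init|=\binom{J+n-1}{n-1}$ of them are needed. For fixed $n$, this is of order $\eta^{-(n-1)}$.
\end{remark}

\section{Completeness of Polyhedral Certificates}\label{sec:poly}

We compare the game on distributions with a game on $N$ indivisible tokens. Section~\ref{sec:disc} describes how the difference between two plays can be steered. Section~\ref{sec:inv} finds bounded invariants for this difference. Section~\ref{sec:token} builds the token game, and Section~\ref{sec:extract} extracts the certificate.

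\subsection{Steering Discrepancies}\label{sec:disc}

Consider two copies of $\M$, holding vectors $x^+$ and $x^-$. We play the controller in the first copy and the environment in the second, while an adversary takes the other two roles. Our aim is to keep the \emph{discrepancy} $x^+-x^-$ small.

Define maps $T_k:\R^{V_{k+1}}\to\R^{V_k}$, with $k$ taken modulo $3$, by
\[
(T_0w)(s)=\min_a w(s,a),\qquad (T_1w)(s,a)=\max_p w(s,a,p),\qquad (T_2w)(s,a,p)=\ip{p}{w}.
\]
They are piecewise linear, positively homogeneous, and non-expansive in the maximum norm. For a polyhedron $Z\subseteq\R^{V_{k+1}}$, let
\[
\Pre_k(Z)=\{e\in\R^{V_k}\mid \ip{T_kw}{e}\le h_Z(w)\text{ for all }w\}.
\]
The next lemma shows that these are discrepancies which we can steer into $Z$.

\begin{lemma}\label{lem:pre}
Let $Z,Z'\subseteq\R^{V_{k+1}}$ be polyhedra.
\begin{enumerate}
\item[(a)] Let $x^+,x^-\ge0$ and $x^+-x^-\in\Pre_k(Z)$. If $k\equiv0$, then for every split $y^-$ of $x^-$ there is a split $y^+$ of $x^+$ with $y^+-y^-\in Z$. If $k\equiv1$, then for every split $y^+$ of $x^+$ there is a split $y^-$ of $x^-$ with $y^+-y^-\in Z$. If $k\equiv2$, then $Px^+-Px^-\in Z$.
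\item[(b)] The operator $\Pre_k$ is monotone. Moreover, $\Pre_k(Z)+\Pre_k(Z')\subseteq\Pre_k(Z+Z')$, and $\Pre_k(Z)\cap B_r\subseteq\Pre_k(Z\cap B_r)$ for all $r\ge0$.
\item[(c)] Let $Z$ be defined by finitely many inequalities $\ip{w_i}{z}\le\alpha_i$ with rational $w_i$. Then $\Pre_k(Z)$ is defined by the inequalities
\begin{equation}\label{eq:farkas}
\textstyle\ip{T_k(\sum_i\lambda_iw_i)}{e}\le\sum_i\lambda_i\alpha_i ,
\end{equation}
where $\lambda$ ranges over a finite set of non-negative rational vectors, each with at most $m+1$ non-zero entries. This set is computable from the $w_i$ alone.
\end{enumerate}
\end{lemma}

\begin{proof}
If $k\equiv2$, then $\ip{T_kw}{e}=\ip{w}{Pe}$, so $\Pre_k(Z)=P^{-1}(Z)$. Also $\|Pe\|_1\le\|e\|_1$.

Let $k\not\equiv2$. A \emph{rule} $\theta$ assigns to each $v\in V_k$ a distribution $\theta_v$ on its children. For $e\in\R^{V_k}$, define $e\theta\in\R^{V_{k+1}}$ by $(e\theta)(v')=e(v)\theta_v(v')$ for each child $v'$ of $v$. Then $\|e\theta\|_1=\|e\|_1$. Call $v$ \emph{free} if $k\equiv0$ and $e(v)>0$, or if $k\equiv1$ and $e(v)<0$. We claim:
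\begin{quote}
$(*)$\quad $e\in\Pre_k(Z)$ if and only if every rule $\theta$ can be changed at the free elements into a rule $\theta'$ with $e\theta'\in Z$.
\end{quote}
For fixed $\theta$, the vectors $e\theta'$ form a non-empty polytope. By separation, it meets $Z$ if and only if $\min_{\theta'}\ip{w}{e\theta'}\le h_Z(w)$ for all $w$. Moreover, $\max_\theta\min_{\theta'}\ip{w}{e\theta'}=\ip{T_kw}{e}$. Indeed, for $k\equiv0$, minimizing at a positive entry of $e$ and maximizing at a negative one both select a child with least $w$. For $k\equiv1$, minimizing at a negative entry and maximizing at a positive one both select a child with greatest $w$. This proves $(*)$.

(a) Put $e=x^+-x^-$. For $k\equiv0$, write $y^-=x^-\theta$, take $\theta'$ from $(*)$, and put $y^+=y^-+e\theta'$. Its entries on the children of $v$ sum to $x^+(v)$. If $v$ is free, both summands are non-negative there. Otherwise these entries equal $x^+(v)\theta_v\ge0$. So $y^+$ is a split of $x^+$. For $k\equiv1$, write $y^+=x^+\theta$ and argue in the same way for $y^-=y^+-e\theta'$. The case $k\equiv2$ was shown above.

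(b) Support functions are monotone, and they are additive on sums of non-empty sets. This gives the first two statements. The last follows from $(*)$, the formula for $k\equiv2$, and the norm bounds above.

(c) Each inequality~\eqref{eq:farkas} with $\lambda\ge0$ holds on $\Pre_k(Z)$, because $h_Z(\sum_i\lambda_iw_i)\le\sum_i\lambda_i\alpha_i$. Conversely, suppose that $Z\ne\emptyset$ and $h_Z(w)<\infty$. Linear programming duality gives $\lambda\ge0$ with at most $m$ non-zero entries such that $w=\sum_i\lambda_iw_i$ and $h_Z(w)=\sum_i\lambda_i\alpha_i$. If $Z=\emptyset$, then Helly's theorem and Farkas' lemma give $\lambda\ge0$ with at most $m+1$ non-zero entries for which~\eqref{eq:farkas} reads $0\le-1$. Hence the vectors $\lambda\ge0$ with at most $m+1$ non-zero entries suffice. They form a finite union of rational polyhedral cones on each of which $\lambda\mapsto T_k(\sum_i\lambda_iw_i)$ is linear, and it is enough to keep generators of these cones.
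\end{proof}

\subsection{A Polytope with Invariant Translates}\label{sec:inv}

By Lemma~\ref{lem:pre}(b), we can keep the discrepancy in any ball $B_r$. This leaves no room for rounding errors. The next theorem provides that room. From now on, put
\[
L=3\cdot\mathrm{lcm}(1,2,\dots,3^m)\qquad\text{and}\qquad K=L\cdot2^{Lm}\cdot3^m .
\]

\begin{theorem}[Invariant translates]\label{thm:polytope}
For each layer $j$ one can compute a rational polytope $\Theta_j\subseteq\R^{V_j}$ containing $0$ such that
\[
\Theta_j+b\ \subseteq\ \Pre_j\,\Pre_{j+1}\cdots\Pre_{j+K-1}(\Theta_j+b)\qquad\text{for all }b\in B_{2m}.
\]
\end{theorem}

\begin{proof}
The argument does not depend on which of the three maps $T_k$ comes first, so we write it for $j=0$. In this proof $\|\cdot\|$ is the maximum norm, and $T_{k,l}=T_k\circ\dots\circ T_{l-1}$.

\para{Periodic points.} By Fact~\ref{fact:period}, the set of all periodic points of $T_{0,3}$ is
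\[
Y=\{y\in\R^{V_0}\mid T_{0,L}\,y=y\}.
\]
For $y\in Y$, put $y_k=T_{k,L}\,y$ for $0\le k\le L$, and extend this sequence with period $L$. Thus $y_k=T_ky_{k+1}$ for all $k$. Consider the pairs $(k,v')$ in which $0\le k<L$, $k\not\equiv2$, and $v'$ is a child of some $v\in V_k$. There are at most $Lm$ of them. Let $\Opt(y)$ be the set of those pairs for which $y_{k+1}(v')=y_k(v)$.

A \emph{selector} is a set $i$ of such pairs that contains exactly one child for each $k$ and $v$. Let $Y_i=\{y\in Y\mid i\subseteq\Opt(y)\}$. These finitely many sets cover $Y$. On $Y_i$, every minimum or maximum can be replaced by the value at the selected child. Hence $Y_i$ is a rational polyhedral cone on which every map $y\mapsto y_k$ is linear. Each difference $y_{k+1}(v')-y_k(v)$ is linear on $Y_i$ and does not change sign there, so
\begin{equation}\label{eq:opt}
\Opt(y+y')\subseteq\Opt(y)\qquad\text{for all }y,y'\in Y_i .
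\end{equation}

Let $D_i(w)$ be the distance from $w$ to $Y_i$, and let $D=\min_iD_i$ be the distance to $Y$. Define
\begin{equation}\label{eq:H}
H=\sum_iD_i+\max_{i'}\sum_{i\ne i'}D_i .
\end{equation}
The first term of $H$ minus the second is $D$. Each $D_i$ is a non-negative maximum of finitely many rational linear forms, and hence so is $H$. We will take $\Theta_0$ to be the polytope whose support function is a large multiple of $H$.

\para{Trees.} By a \emph{tree} we mean a complete $(m+1)$-ary tree whose height is a multiple of $L$, with a vector $w^\ell\in\R^{V_0}$ at each leaf $\ell$. An inner node $\tau$ at depth $k$ gets the vector $w^\tau=T_k(\sum_{\tau'}w^{\tau'})$, where $\tau'$ ranges over the successors of $\tau$. Put
\[
\loss=\sum_\ell H(w^\ell)-H(w^{\rt}),\qquad \gap=\Big\|w^{\rt}-\sum_\ell w^\ell\Big\|.
\]

\para{Claim 1.} \emph{In every tree, $D_i(w^{\rt})\le\sum_\ell D_i(w^\ell)$ for every selector $i$. Consequently both terms of~\eqref{eq:H} satisfy the same inequality, and $\loss\ge0$.}

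\smallskip
Choose a point $y^\ell\in Y_i$ nearest to $w^\ell$. For a node $\tau$ at depth $k$, let $y^\tau\in Y_i$ be the sum of the points $y^\ell$ over the leaves below $\tau$, and put $u^\tau=w^\tau-(y^\tau)_k$. Linearity on $Y_i$ gives $(y^\tau)_k=T_k(\sum_{\tau'}(y^{\tau'})_{k+1})$. As $T_k$ is non-expansive,
\begin{equation}\label{eq:u}
\|u^\tau\|\le\Big\|\sum_{\tau'}u^{\tau'}\Big\|\le\sum_{\tau'}\|u^{\tau'}\| .
\end{equation}
Therefore $D_i(w^{\rt})\le\|u^{\rt}\|\le\sum_\ell\|u^\ell\|=\sum_\ell D_i(w^\ell)$, which proves the claim.

\para{Claim 2.} \emph{In a tree of height $K$, if $\loss=0$ then $\gap=0$.}

\smallskip
Both terms of~\eqref{eq:H} now satisfy the inequality of Claim 1 with equality. So every $D_i$ does, and so does the difference $D$ of the two terms. Fix $i$ with $D_i(w^{\rt})=D(w^{\rt})$. Then $\sum_\ell D_i(w^\ell)=\sum_\ell D(w^\ell)$, and hence $D_i(w^\ell)=D(w^\ell)$ at every leaf. Define $y^\tau$ and $u^\tau$ for this $i$ as in Claim 1. All the inequalities~\eqref{eq:u} are then equalities.

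Let $\tau$ be a node whose depth is a multiple of $L$, and let $i'$ be any selector. Apply Claim 1 to the tree cut off at this depth, and to all subtrees rooted at this depth. Since equality holds for the whole tree, it holds for each subtree. Thus
\[
D_{i'}(w^\tau)=\sum_{\ell\text{ below }\tau}D_{i'}(w^\ell)\ \ge\sum_{\ell\text{ below }\tau}\|u^\ell\|=\|u^\tau\| .
\]
Minimizing over $i'$, we obtain
\begin{equation}\label{eq:nearest}
D(w^\tau)\ge\|u^\tau\|\qquad\text{whenever the depth of $\tau$ is a multiple of }L .
\end{equation}

If $u^{\rt}=0$, then all $u^\ell$ vanish. In that case $w^{\rt}=y^{\rt}=\sum_\ell w^\ell$, as required. Suppose instead that $u^{\rt}\ne0$. We will contradict~\eqref{eq:nearest} by finding a closer periodic point.

By~\eqref{eq:u}, there is a branch $\tau_0,\dots,\tau_K$ from the root with $u^{\tau_k}\ne0$ for all $k$. Define the disjoint sets
\[
X_k^{\pm}=\{v\in V_k\mid u^{\tau_k}(v)=\pm\|u^{\tau_k}\|\}.
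\]
At multiples $k$ of $L$, the triple $(\Opt(y^{\tau_k}),X_k^+,X_k^-)$ takes at most $2^{Lm}3^m=K/L$ values. So it takes the same value at two multiples $k_1<k_2$ of $L$ in $[0,K]$. By~\eqref{eq:opt}, the sets $\Opt(y^{\tau_k})$ grow along the branch. They are therefore equal to one set $O$ for all $k_1\le k\le k_2$.

Let $T'_k$ be $T_k$ with each minimum or maximum restricted to the children $v'$ with $(k\bmod L,v')\in O$. Let $\Gamma_k$ be the set of vectors in $[-1,1]^{V_k}$ that equal $1$ on $X_k^+$ and $-1$ on $X_k^-$. We show that
\begin{equation}\label{eq:gamma}
T'_k(\Gamma_{k+1})\subseteq\Gamma_k\qquad\text{for }k_1\le k<k_2 .
\end{equation}
Put $\hat y=(y^{\tau_k})_{k+1}$, $\varrho=\|u^{\tau_k}\|$ and $\hat u=\sum_{\tau'}u^{\tau'}$, summing over the successors of $\tau_k$. The children retained by $T'_k$ are exactly those that are optimal for $\hat y$. Equality in~\eqref{eq:u} gives $\|\hat u\|=\varrho$, and shows that $\hat u(v')=\pm\varrho$ implies $v'\in X^\pm_{k+1}$. Now let $z\in\Gamma_{k+1}$ and $v\in X_k^+$, so that
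\[
T_k(\hat y+\hat u)(v)=T_k(\hat y)(v)+\varrho .
\]
\begin{itemize}
\item If $T_k$ is an average, then $\hat u=\varrho$ at every element that has positive weight for $v$.
\item If $T_k$ is a maximum, then a child attaining the maximum of $\hat y+\hat u$ is optimal for $\hat y$ and has $\hat u=\varrho$.
\item If $T_k$ is a minimum, then every child that is optimal for $\hat y$ has $\hat u=\varrho$.
\end{itemize}
In each case $(T'_kz)(v)=1$. For $v\in X_k^-$, the same argument with minimum and maximum exchanged gives $(T'_kz)(v)=-1$. This proves~\eqref{eq:gamma}.

The set $\Gamma_{k_1}=\Gamma_{k_2}$ is non-empty, compact and convex. By~\eqref{eq:gamma} and Brouwer's theorem, it contains a fixed point $z$ of $T'_{k_1}\circ\dots\circ T'_{k_2-1}$. Let $y=y^{\tau_{k_1}}$, so that $\Opt(y)=O$. For all small $\zeta>0$, a perturbation of size $\zeta$ cannot make a non-optimal child optimal. Hence $T_k(y_{k+1}+\zeta z')=y_k+\zeta T'_kz'$ for all $k$ and all $\|z'\|\le1$. It follows that $T_{k_1,k_2}(y+\zeta z)=y+\zeta z$. So $y+\zeta z$ is a periodic point of $T_{0,3}$ and lies in $Y$. Since $z\in\Gamma_{k_1}$, for small $\zeta>0$ we get
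\[
D(w^{\tau_{k_1}})\le\|u^{\tau_{k_1}}-\zeta z\|<\|u^{\tau_{k_1}}\| .
\]
This contradicts~\eqref{eq:nearest}, and Claim 2 follows.

\para{The polytope.} The leaf labellings of the tree of height $K$ form a finite-dimensional space. We can compute a covering of it by finitely many rational polyhedral cones on each of which $w^{\rt}$ and $\loss$ are linear, and a finite set of generators for each cone. By Claims 1 and 2, each generator has either $\loss>0$ or $\loss=\gap=0$. So we can compute an integer $\gamma\ge1$ such that
\begin{equation}\label{eq:sharp}
2m\cdot\gap\le\gamma\cdot\loss
\end{equation}
holds for all generators. On each cone $\gap$ is sublinear and $\loss$ is linear. Thus~\eqref{eq:sharp} holds for all trees of height $K$.

Let $\Theta_0$ be the rational polytope with support function $\gamma H$. It contains $0$ because $H\ge0$. Fix $b\in B_{2m}$ and put $Z=\Theta_0+b$. The set $Z$ is defined by finitely many inequalities $\ip{w}{z}\le h_Z(w)$ with rational $w$. Applying Lemma~\ref{lem:pre}(c) $K$ times shows that $\Pre_0\cdots\Pre_{K-1}(Z)$ is defined by inequalities of the form
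\[
\ip{w^{\rt}}{e}\le\sum_\ell h_Z(w^\ell)
\]
for trees of height $K$. Indeed, each application scales at most $m+1$ labelled subtrees by non-negative factors and joins them under a new root; missing subtrees are labelled by $0$. Finally, for $e\in Z$, inequality~\eqref{eq:sharp} gives
\begin{align*}
\ip{w^{\rt}}{e}&\le\gamma H(w^{\rt})+\ip{w^{\rt}}{b}
\le\gamma H(w^{\rt})+2m\cdot\gap+\sum_\ell\ip{w^\ell}{b}\\
&\le\sum_\ell\big(\gamma H(w^\ell)+\ip{w^\ell}{b}\big)=\sum_\ell h_Z(w^\ell).
\end{align*}
Hence $Z\subseteq\Pre_0\cdots\Pre_{K-1}(Z)$.
\end{proof}

Rounding may be needed at every stage, so we use one translation vector for each \emph{phase} $j\in\Z_K$. As $3$ divides $K$, a phase determines a layer. Let $\mathcal{B}$ be the set of tuples $b=(b_j)_{j\in\Z_K}$ with $b_j\in\R^{V_j}$ and $\|b_j\|_1\le2m$.

\begin{corollary}\label{cor:E}
One can compute an integer $r\ge1$ and rational polytopes $E_k\subseteq\R^{V_k}\times\mathcal{B}$, for $k\in\Z_K$, whose sections $E_k(b)=\{e\mid(e,b)\in E_k\}$ satisfy, for all $b\in\mathcal{B}$:
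\begin{enumerate}
\item[(i)] $B_{2m}\subseteq E_0(0)$ and $E_k(b)\subseteq B_r$;
\item[(ii)] $E_k(b)\subseteq\Pre_k(E_{k+1}(b))$;
\item[(iii)] $E_k(b')=E_k(b)+b'_k-b_k$ whenever $b'\in\mathcal{B}$ differs from $b$ only in component $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
Choose an integer $r_0$ with $\Theta_j+B_{2m}\subseteq B_{r_0}$ for all $j$. For $j\in\Z_K$ and $\beta\in B_{2m}$, put $Z^j_j(\beta)=\Theta_j+\beta$. For $k=j-1,\dots,j-K+1$ in turn, put
\[
Z^j_k(\beta)=\Pre_k(Z^j_{k+1}(\beta))\cap B_{r_0}.
\]
By Lemma~\ref{lem:pre}(b) and induction, $Z^j_k(\beta)$ contains $\Pre_k\cdots\Pre_{j-1}(\Theta_j+\beta)\cap B_{r_0}$. One more application of that lemma, together with Theorem~\ref{thm:polytope}, gives $Z^j_j(\beta)\subseteq\Pre_j(Z^j_{j+1}(\beta))$. Hence $Z^j_k(\beta)\subseteq\Pre_k(Z^j_{k+1}(\beta))$ for every $k\in\Z_K$. Define
\[
E_k(b)=B_{2m}+\sum_{j\in\Z_K}Z^j_k(b_j),\qquad r=2m+Kr_0 .
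\]
By Lemma~\ref{lem:pre}(c), each $Z^j_k(\beta)$ is defined by rational inequalities with fixed left-hand sides and with right-hand sides affine in $\beta$. So $E_k$ is a computable rational polytope. Property (i) holds because $0\in Z^j_k(0)$ and $Z^j_k(\beta)\subseteq B_{r_0}$. Property (ii) follows from Lemma~\ref{lem:pre}(b), applied to the summands. Property (iii) holds because $b_k$ enters $E_k(b)$ only through the summand $\Theta_k+b_k$.
\end{proof}

\subsection{The Token Game}\label{sec:token}

\para{Rounding with carries.} We partition each layer into \emph{blocks}. In $V_1$ and $V_2$, a block is the set of children of one element, and $V_0$ is a single block. A \emph{carry} is a vector $c\in\R^{V_k}$ with all entries at least $-1$ and with sum $0$ on every block. Every carry lies in $B_{2m}$.

Let $c$ be a carry, and let $y\in\R_{\ge0}^{V_k}$ have an integer sum on every block. We define $\round(c,y)\in\N^{V_k}$ as follows. Start with $x=0$. While $x$ has a smaller sum than $y$ on some block, the vector $c+y-x$ has a positive entry in that block; increase $x$ by $1$ at the first such entry. The final vector $x$ has the same block sums as $y$, and $c+y-x$ is again a carry.

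\begin{definition}[Token game]
Let $N\ge1$, and let $N_0$ be a common denominator of the probabilities in $\M$. A position of the \emph{token game} $\G_N$ is a triple $\xi=(k,x,c)$. Here $k\in\Z_K$, the vector $x\in\N^{V_k}$ has sum $N$, and $c$ consists of one carry $c_j\in\frac1{N_0}\Z^S$ for each phase $j\equiv0$.
\begin{itemize}
\item If $k\equiv0$, the controller picks an integer split $x'$ of $x$. If $k\equiv1$, the environment does. The next position is $(k+1,x',c)$.
\item If $k\equiv2$, the unique next position is $(k+1,x',c')$, where $x'=\round(c_{k+1},Px)$ and $c'_{k+1}=c_{k+1}+Px-x'$. The other carries are unchanged.
\end{itemize}
The initial position for $\mu\in\Delta(S)$ is $\xi(\mu)=(0,\round(0,N\mu),0)$.
\end{definition}

The game is finite, and the number of possible pairs $(k,c)$ does not depend on $N$.

We now relate positions to distributions. Let $\xi=(k,x,c)$ and $\mu\in\Delta(V_k)$. For each of the two signs, write $\mu\sim_\pm\xi$ if $c$ can be extended to a tuple $b=(b_j)_{j\in\Z_K}$ of real carries such that
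\begin{equation}\label{eq:rel}
\pm(N\mu-x)\in E_k(\pm b).
\end{equation}
The added components of $b$ record the errors made in rounding the opponent's moves. They are not part of the finite game.

\begin{proposition}[Simulation for both players]\label{prop:sim}
For every $\mu\in\Delta(S)$ and both signs, $\mu\sim_\pm\xi(\mu)$. If $\mu\sim_\pm\xi=(k,x,c)$, then $\|\mu-x/N\|_1\le r/N$, and the following holds for the same sign.
\begin{enumerate}
\item[(a)] Suppose that the sign is $+$ and $k\equiv0$, or the sign is $-$ and $k\equiv1$. For every successor $\xi'$ of $\xi$ there is a split $\mu'$ of $\mu$ with $\mu'\sim_\pm\xi'$.
\item[(b)] Suppose that the sign is $+$ and $k\equiv1$, or the sign is $-$ and $k\equiv0$. For every split $\mu'$ of $\mu$ there is a successor $\xi'$ of $\xi$ with $\mu'\sim_\pm\xi'$.
\item[(c)] If $k\equiv2$, then $P\mu\sim_\pm\xi'$ for the successor $\xi'$ of $\xi$.
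\end{enumerate}
\end{proposition}

\begin{proof}
The vector $N\mu-\round(0,N\mu)$ is a carry, so it lies in $B_{2m}$. The first statement, with $b=0$, and the distance bound both follow from Corollary~\ref{cor:E}(i).

Let $b$ witness~\eqref{eq:rel}. By Corollary~\ref{cor:E}(ii), we may apply Lemma~\ref{lem:pre}(a) with $Z=E_{k+1}(\pm b)$. We take $(x^+,x^-)=(N\mu,x)$ for the sign $+$, and $(x^+,x^-)=(x,N\mu)$ for the sign $-$. This gives (a) directly, with the same witness $b$.

In case (b), the lemma gives a real split $y$ of $x$ with $\pm(N\mu'-y)\in E_{k+1}(\pm b)$. In case (c), the same holds for $\mu'=P\mu$ and $y=Px$. In both cases $y$ has integer block sums. Put $x'=\round(b_{k+1},y)$, and obtain $b'$ from $b$ by setting $b'_{k+1}=b_{k+1}+y-x'$. By Corollary~\ref{cor:E}(iii),
\[
\pm(N\mu'-x')=\pm(N\mu'-y)\pm(b'_{k+1}-b_{k+1})\in E_{k+1}(\pm b').
\]
In case (b), $x'$ is an integer split of $x$, and $b'$ still extends $c$ because $k+1\not\equiv0$. In case (c), we have $b_{k+1}=c_{k+1}$, so $x'$ and $b'_{k+1}$ are the values prescribed by the token game.
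\end{proof}

Thus $\sim_+$ lets the controller, and $\sim_-$ lets the environment, follow a token strategy against an opponent who uses arbitrary real splits. The two plays remain within distance $r/N$ forever.

\subsection{From the Token Game to a Certificate}\label{sec:extract}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 3]
Let $N=\lceil2r/\eta\rceil$. If $k\equiv0$ and $\mu\sim_\pm(k,x,c)$, then Proposition~\ref{prop:sim} gives $\|\mu-x/N\|_1\le\eta/2$. Hence
\begin{equation}\label{eq:letters}
\Lambda_\varepsilon(\mu)\subseteq\Lambda_{\varepsilon+\eta/2}(x/N)\subseteq\Lambda_{\varepsilon+\eta}(\mu).
\end{equation}
Define a finite round game $\G_N^\times$ as follows. Rounds begin at the pairs $(q,\xi)$ with $\xi=(k,x,c)$ and $k\equiv0$, which have priority $\Omega(q)$. The environment picks $\sigma\in\Lambda_{\varepsilon+\eta/2}(x/N)$. Three stages of $\G_N$ are then played, leading to some $\xi'$, and the next round begins at $(\delta(q,\sigma),\xi')$. Let $W$ and $\rho$ be given by Fact~\ref{fact:parity}.

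\emph{The pieces.} For each $(q,\xi)\in W$, take the piece $(q,R_\xi,\rho(q,\xi))$, where $R_\xi=\{\mu\in\Delta(S)\mid\mu\sim_+\xi\}$. Let $(\Cert,I)$ be defined by these pieces. Projecting out the added components of $b$ in~\eqref{eq:rel} gives
\[
R_\xi=\{\mu\in\Delta(S)\mid N\mu-x\in R_{k,c}\},
\]
where the rational polytopes $R_{k,c}$ form a finite family computable from $\M$ alone. There are at most $(N+1)^{n-1}\le((2r+2)/\eta)^{n-1}$ possible vectors $x$. Both size bounds follow, for a computable constant $C_\M$.

\emph{The strategy.} Given $(q,\mu)\in I$, let $\xi=(k,x,c)$ index a piece of least rank containing $(q,\mu)$, with ties broken in a fixed order. For $\sigma\in\Lambda_{\varepsilon+\eta/2}(x/N)$, let $\xi_1$ be the position reached by the controller's answer from Fact~\ref{fact:parity}. By Proposition~\ref{prop:sim}(a), the splits $f$ of $\mu$ with $f\sim_+\xi_1$ form a non-empty polytope. Let $\pi(q,\sigma,\mu)$ be its lexicographically least point. For all other arguments, let $\pi$ split uniformly. The graph of each $\pi(q,\sigma,\cdot)$ is definable in linear real arithmetic with rational coefficients. By quantifier elimination, $\pi$ is piecewise affine.

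\emph{Ranking condition.} Let $(q,\mu)$ and $\xi$ be as above, let $\sigma\in\Lambda_\varepsilon(\mu)$, and put $q'=\delta(q,\sigma)$. By~\eqref{eq:letters}, $\sigma$ is a legal move at $(q,\xi)$, so $\pi(q,\sigma,\mu)\sim_+\xi_1$. Let $g$ be any split of $\pi(q,\sigma,\mu)$. By Proposition~\ref{prop:sim}(b) and (c), the round in $\G_N^\times$ can be completed from $\xi_1$ to a position $(q',\xi')$ with $Pg\sim_+\xi'$. Fact~\ref{fact:parity} gives $(q',\xi')\in W$. Hence $(q',Pg)\in I$, and
\[
\Cert(q',Pg)\le\rho(q',\xi')\lhd_{\Omega(q)}\rho(q,\xi)=\Cert(q,\mu).
\]
The ranking condition follows from~\eqref{eq:trans}. So far we have not used realizability.

\emph{Initial condition.} Let $\mu_0\in\Init$. Since $\mu_0\sim_+\xi(\mu_0)$, it suffices to show that $(q_0,\xi(\mu_0))\in W$. Otherwise the environment has a winning strategy from this position in $\G_N^\times$. We use it against an arbitrary controller strategy from $\mu_0$, maintaining a token play related by $\sim_-$.

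In each round, the environment announces the letter prescribed by its token strategy. By~\eqref{eq:letters}, this is legal with margin $\varepsilon+\eta$. The controller's split is translated into a token move by Proposition~\ref{prop:sim}(b). The reply of the token strategy is translated into a split by (a), and (c) completes the round. The two plays produce the same word, which $\A$ rejects. This contradicts $(\varepsilon+\eta)$-realizability.
\end{proof}

\section{Strategy Synthesis with Polyhedral Certificates}\label{sec:algo}

Every construction in Section~\ref{sec:poly} is effective. We now assemble them into an algorithm for the problem of Section~\ref{sec:problem}.

\para{Algorithm input.} The input consists of an RMDP $\M$, a DPA $\A$ over $2^{\AP}$, a set $\Init$, and a margin $\eta$ such that $1/\eta$ is a positive integer. Propositions are polynomial inequalities with rational coefficients and with degrees written in unary. The set $\Init$ is a Boolean combination of such inequalities. No template has to be supplied.

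\para{Step 1: Computing the invariants.} Compute $K$, $r$ and the polytopes $E_k$ of Corollary~\ref{cor:E}. This step depends only on $\M$.

\para{Step 2: Constructing the finite game.} Put $\varepsilon=0$ and $N=2r/\eta$, and build $\G_N^\times$. The sets $\Lambda_{\eta/2}(x/N)$ are computed in the first-order theory of the reals.

\para{Step 3: Solving the game.} Compute $W$ and $\rho$, and from them $\pi$ and $(\Cert,I)$ as in Section~\ref{sec:extract}.

\para{Step 4: Checking the initial condition.} If $\{q_0\}\times\Init\subseteq I$, return $\pi$ and $(\Cert,I)$. Otherwise, report that $\varphi$ is not $\eta$-realizable.

\begin{theorem}\label{thm:algo}
The algorithm terminates on every input of the above form.

\emph{Soundness:} If it returns $\pi$ and $(\Cert,I)$, then $(\Cert,I)$ is a polyhedral $0$-certificate for $\pi$. In particular, $\pi$ satisfies $\varphi$ exactly, from all of $\Init$ and against every environment.

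\emph{Completeness for margin $\eta$:} It returns a strategy whenever any strategy $\eta$-realizes $\varphi$.

\emph{Complexity:} For a fixed RMDP and a fixed number of priorities, it runs in time polynomial in $1/\eta$ and in the sizes of $\A$, $\AP$ and $\Init$.
\end{theorem}

\begin{proof}
Section~\ref{sec:extract} established the ranking condition unconditionally, and Step 4 checks the initial condition. Together with item 1 of Theorem~\ref{thm:main}, this gives soundness. The same section showed that the check succeeds when $\varphi$ is $\eta$-realizable, which gives completeness.

For fixed $\M$, Step 1 takes constant time, and $\G_N^\times$ has size polynomial in $N$ and in the size of $\A$. It is solved in polynomial time by Fact~\ref{fact:parity}. The remaining tasks are the computation of the letter sets, the description of $\pi$, and the test in Step 4. They amount to polynomially many instances of quantifier elimination, each of polynomial size and with a fixed number of real variables. These take polynomial time~\cite{BPR06}.
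\end{proof}

Running the algorithm for $\eta=1,\frac12,\frac14,\dots$ finds a certified strategy for every instance that is realizable with some positive margin.

\begin{remark}[Strategy verification]
Suppose that a memoryless strategy plays $a$ in $s$ with a given rational probability $\theta_s(a)$. Replace the actions of $s$ by a single action with uncertainty set $\{\sum_a\theta_s(a)p_a\mid p_a\in U(s,a)\}$. The new RMDP generates the same sequences of distributions as the given strategy. So the algorithm also certifies every such strategy that has a positive margin. We make no such claim for an arbitrary given strategy that depends on the distribution.
\end{remark}

The token game does not depend on the specification, so it also applies to quantitative objectives.

\begin{corollary}\label{cor:value}
Let $F:\Delta(S)\to\R$ be given by a procedure that approximates it at rational points and by a computable modulus of uniform continuity. Given an RMDP, a rational $\mu_0\in\Delta(S)$ and $t_0\in\N$, one can compute to any precision the value
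\[
\inf_{\pi}\ \sup_{\text{plays of $\pi$ from }\mu_0}\ \sup_{t\ge t_0}F(\mu_t).
\]
\end{corollary}

\begin{proof}
Given $\zeta>0$, choose $N$ so that $F$ varies by at most $\zeta$ over distance $r/N$. Let $\tilde F$ be a rational $\zeta$-approximation of $F$ on the points $x/N$. Play $\G_N$ from $\xi(\mu_0)$ with cost $\sup_{t\ge t_0}\tilde F(x_t/N)$, where $x_t$ is the token vector after $t$ rounds. The cost takes finitely many values, and each threshold defines a finite safety game. So this game has a computable value, which both players can guarantee. By Proposition~\ref{prop:sim}, each player guarantees the same value up to $2\zeta$ in the game on distributions.
\end{proof}

For an MDP and the entropy function, this is the Low-Entropy problem of~\cite[Problem~1]{AGNS26}, for which that paper gives a sound and conditionally relatively complete method. Corollary~\ref{cor:value} solves it on all rational instances, and also under adversarial uncertainty.

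\section{Conclusion}\label{sec:conclusion}

We showed that polyhedral certificates and piecewise affine strategies are complete for distributional $\omega$-regular control of polytopic robust MDPs, provided that the specification can be enforced with a positive margin. The proof rests on a finite game that both players can follow forever with bounded error. We have not implemented the algorithm, since the constants in Theorem~\ref{thm:polytope} make a direct implementation impractical. The exact complexity in the size of the model remains open. So does the case of concurrent games, where the maps $T_k$ are no longer piecewise linear.

\end{document}
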